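# A ONE-POTENTIAL PROOF OF PARETO STATIONARITY FOR THE PRECO UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference-controlled reinforcement learning needs updates that follow a user's preference and still approach Pareto stationarity. PreCo is such an update, and its main theorem gives the rate $\mathcal O(mT^{-1/2})$ for $m$ objectives and $T$ steps. We observe that PreCo is preconditioned stochastic gradient ascent on one function of the policy and the weights together. The rate then follows from one expansion of that function and one moment bound, with no auxiliary lemma. We keep the algorithm, the step sizes, and the hypotheses that the original argument uses. The printed theorem needs two corrections: the stationarity measure must be squared, and the similarity direction must be a true gradient with nonnegative entries. The particular similarity function proposed for PreCo fails the second condition. Counterexamples show that the theorem is false without these corrections.

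## 1 INTRODUCTION

Multi-objective reinforcement learning trains an agent on several rewards that may conflict. The manuscript *Customizing Reinforcement Learning Agent with Multi-Objective Preference Control* (Anonymous, n.d.), called PCRL below, controls the trade-off with the PreCo update. Its main result, Theorem 4.1, states that PreCo approaches Pareto stationarity under stochastic gradients. The proof establishes a list of moment estimates and then imports its central inequality from Xiao et al. (2023), who build on Chen et al. (2023). In that line of work the policy and the weights are analyzed separately. The policy analysis leaves a mismatch term, which the weight analysis must then control.

We treat the policy and the weights as one variable. For a suitable potential, the expected first-order gain of a step is exactly the squared norm of the update direction, so no mismatch term arises. What remains is the standard argument for nonconvex stochastic gradient methods (Ghadimi and Lan, 2013). Section 3 explains the identity, and Appendix B.1 contains the whole proof.

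We prove the statement that the proof in PCRL aims at. It differs from the printed statement in two ways. (1) The printed theorem bounds a norm, whereas its proof bounds the squared norm. (2) Its proof uses that the similarity function has a Lipschitz, nonnegative gradient. We assume this explicitly, because the function in Definition 4.1 of PCRL does not have that property. Section 5 disproves both the unsquared rate and the claim for that function. The convergence proof does not depend on Section 5.

## 2 PRELIMINARIES

**Multi-objective values.** As in the analysis of PCRL, a policy is an unconstrained vector $\pi\in\mathbb R^n$, with value $v(\pi)\in\mathbb R^m$. The matrix $G(\pi)\in\mathbb R^{n\times m}$ has columns $g_i(\pi)=\nabla v_i(\pi)$. We use the Euclidean norm for vectors and the operator norm for matrices. Let $\mathcal W=\{w\ge0:\mathbf 1^\top w=1\}$, and let $\Pi_{\mathcal W}$ be the Euclidean projection onto $\mathcal W$. Pareto stationarity is measured by

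$$\rho(\pi)=\min_{w\in\mathcal W}\|G(\pi)w\|.$$

**Preference control.** Fix a preference $p\in\mathcal W$ with positive entries, and write $\Psi(z)$ for the similarity between $p$ and a value vector $z$. The similarity gradient and its estimate from a sample $\xi$ are

$$g_s(\pi)=G(\pi)\nabla\Psi(v(\pi)),\qquad g_s(\pi;\xi)=G(\pi;\xi)\nabla\Psi(\hat v(\pi;\xi)),$$

where $\hat v$ is either the exact value or an estimate of it.

**The PreCo update.** Fix $\pi_0$, $w_0\in\mathcal W$ and $\lambda\ge0$. The step sizes $\alpha,\beta>0$ are constant along a run, as in the proof in PCRL. Algorithm 1 of PCRL, with the weight index shifted by one, is

$$
\begin{aligned}
\pi_{t+1}&=\pi_t+\alpha X_t, & X_t&=G(\pi_t;\zeta_t)w_t+\lambda g_s(\pi_t;\zeta_t),\\
w_{t+1}&=\Pi_{\mathcal W}(w_t-\beta Y_t), & Y_t&=G(\pi_t;\xi_t)^\top\big(G(\pi_t;\xi_t')w_t+\lambda g_s(\pi_t;\xi_t')\big).
\end{aligned}\tag{1}
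$$

The samples $\xi_t,\xi_t',\zeta_t$ are drawn independently given the past. We write $d_t=G(\pi_t)w_t+\lambda g_s(\pi_t)$ for the noiseless direction.

## 3 PRECO AS ASCENT ON A SINGLE FUNCTION

Define

$$f(\pi)=w_0^\top v(\pi)+\lambda\Psi(v(\pi)),\qquad V(\pi,w)=\frac{f(\pi)}{\alpha}-\frac{\|w-w_0\|^2}{2\beta}.\tag{2}$$

The chain rule gives

$$d_t=\nabla f(\pi_t)+G(\pi_t)(w_t-w_0).\tag{3}$$

With the block matrix $J=[\,\alpha I,\ -\beta G(\pi_t)\,]$, the update can be read as follows.

1. Equation (3) says that $d_t=J\nabla V$.
2. Before projection, the mean step of $(\pi,w)$ is $(\alpha d_t,-\beta G(\pi_t)^\top d_t)=J^\top J\nabla V$. Its first-order effect on $V$ is therefore $\|J\nabla V\|^2=\|d_t\|^2$.
3. The projection cannot decrease $V$, since it cannot increase the distance to $w_0\in\mathcal W$.

Thus PreCo ascends $V$ with the positive semidefinite preconditioner $J^\top J$.

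## 4 THEORETICAL ANALYSIS

### 4.1 Convergence analysis

We use the notion of accuracy of Xiao et al. (2023), which is also the one used in the proof in PCRL (Equations (68)–(70) there).

**Definition 4.1.** *A random policy $\pi$ is $\epsilon$-accurate Pareto stationary if $\mathbb E[\rho(\pi)^2]\le\epsilon$.*

The first two assumptions are Assumptions 4.1–4.3 and Equation (10) of PCRL.

**Assumption 4.1.** *Each $g_i$ is $\ell$-Lipschitz, and $\|G(\pi)\|\le C_g$ for all $\pi$.*

**Assumption 4.2.** *The estimates $G(\pi;\xi)$ and $g_s(\pi;\xi)$ are unbiased, and $\mathbb E\|g_i(\pi;\xi)-g_i(\pi)\|^2\le\sigma^2$ for each $i$.*

The third lists the remaining properties used in the proof in PCRL: boundedness (its Equations (47)–(48)), smoothness (a hypothesis of its theorem), and nonnegativity (its Equation (67)).

**Assumption 4.3.** *Values and their estimates lie in a compact convex set $K\subseteq[-R,R]^m$. On $K$, the gradient $\nabla\Psi$ is $L_\Psi$-Lipschitz, has norm at most $B$, and has nonnegative entries.*

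We abbreviate

$$c=1+\lambda B,\qquad S=2C_g^2+2m\sigma^2,\qquad L=c\sqrt m\,\ell+\lambda L_\Psi C_g^2,\qquad \Delta=2cR\sqrt m .$$

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold. For all $\alpha,\beta>0$ and $T\ge1$, the iterates (1) satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E[\rho(\pi_t)^2]\ \le\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|d_t\|^2\ \le\ \mathcal E_T:=\frac{\Delta}{\alpha T}+\frac{c^2}{2}\big(\alpha LS+\beta S^2\big).\tag{4}$$

*For constant $\lambda$, $\alpha=\Theta(m^{-1/2}T^{-1/2})$ and $\beta=\Theta(m^{-1}T^{-1/2})$, we have $\mathcal E_T=\mathcal O(mT^{-1/2})$. Hence a uniformly chosen iterate is $\epsilon$-accurate Pareto stationary after $T=\mathcal O(m^2\epsilon^{-2})$ updates.*

The proof is in Appendix B.1. Only the first inequality of (4) uses the sign of $\nabla\Psi$.

**Remark 4.1.** Admissible similarity functions include the linear function $p^\top z$ and the smooth Tchebycheff-type function $-\tau\log\sum_i e^{-z_i/(\tau p_i)}$ with $\tau>0$ (cf. Lin et al., 2024). Another is $-\frac12\|\mu p-z\|^2$ for a constant $\mu\ge\max_{z\in K}\max_i z_i/p_i$. This is the function of PCRL with its moving target replaced by a fixed one.

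The same potential handles the increasing $\lambda$ of Theorem 4.2 in PCRL.

**Corollary 4.1.** *Keep the assumptions and step-size orders of Theorem 4.1, and suppose that $\nabla\Psi\in\mathcal W$ on $K$. Replace $\lambda$ by a deterministic nondecreasing sequence $\lambda_t\ge0$ with $\lambda_t=\Theta(\log T)$ for $\sqrt T\le t<T$. Then $\frac1T\sum_{t<T}\mathbb E[\rho(\pi_t)^2]=\mathcal O(mT^{-1/2}\log T)$.*

### 4.2 Controllability analysis

Since (4) controls $d_t$ itself, it also gives Theorem 4.3 of PCRL, in the squared form used in the proof there.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, for $\lambda>0$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_s(\pi_t)\|^2\le\frac{2C_g^2+2\mathcal E_T}{\lambda^2}.$$

Both corollaries are proved in Appendix B.2.

## 5 COUNTEREXAMPLES

PCRL proposes the similarity function

$$\Psi_{\max}(z)=-\tfrac12\|h(z)\|^2,\qquad h(z)=\Big(\max_i\frac{z_i}{p_i}\Big)p-z\ \ge0,$$

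and its Equation (39) identifies $\nabla\Psi_{\max}$ with $h$. That identity omits the derivative of the maximum. Indeed, $h(z+sp)=h(z)$ for all $s$, so $p^\top\nabla\Psi_{\max}=0$ wherever the gradient exists. By contrast, $p^\top h>0$ unless $h=0$.

The printed theorem therefore raises three questions.

1. Does the rate hold for $\rho$ in place of $\rho^2$?
2. Does PreCo converge with the true gradient of $\Psi_{\max}$, which can have negative entries?
3. Does it converge with $h$, which is nonnegative but is not a gradient?

All three answers are negative. In the examples, $p$ and $w_0$ are uniform and values are exact. The map $v$ is smooth, independent of $T$, and bounded together with its first two derivatives. The proofs are in Appendix B.3.

**Proposition 5.1.** *There is an instance satisfying Assumptions 4.1–4.3 for which $\alpha=\Theta(T^{-1/2})$ gives $\frac1T\sum_{t<T}\mathbb E[\rho(\pi_t)]=\Omega(T^{-1/4})$. Its iterates are unchanged if $\nabla\Psi$ is replaced by $\nabla\Psi_{\max}$ or by $h$.*

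**Proposition 5.2.** *Let $m=2$, $\Psi=\Psi_{\max}$ and $\lambda>0$. There is a noiseless instance that satisfies every assumption except the sign condition, and in which $\rho(\pi_t)=1$ for all $t$.*

**Proposition 5.3.** *Let $m=3$, and use $h$ in place of $\nabla\Psi$. Fix any $\lambda,\alpha_0,\eta>0$, and take $\alpha=\alpha_0T^{-1/2}$ and $\beta=\eta\alpha$. There is a noiseless instance with $\liminf_{T\to\infty}\frac1T\sum_{t<T}\rho(\pi_t)^2>0$.*

These examples concern what the stated assumptions imply. They do not bear on the experiments in PCRL.

## 6 CONCLUSION

PreCo is preconditioned stochastic ascent on the potential (2), and its $\mathcal O(mT^{-1/2})$ rate follows from the single-objective argument. The guarantee covers every smooth similarity function that is nondecreasing in each objective. It does not extend to $\Psi_{\max}$ under either interpretation of its gradient.

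## REFERENCES

Anonymous. Customizing reinforcement learning agent with multi-objective preference control. Manuscript under double-blind review, n.d.

El Mahdi Chayti, Alireza Mirrokni, and Martin Jaggi. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.

Lisha Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.

Lisha Chen, Heshan Fernando, Yiming Ying, and Tianyi Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. In *NeurIPS*, 2023. Extended version: arXiv:2305.20057.

Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Xi Lin, Xiaoyuan Zhang, Zhiyuan Yang, Fei Liu, Zhenkun Wang, and Qingfu Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. arXiv:2402.19078, 2024.

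Peiyao Xiao, Hao Ban, and Kaiyi Ji. Direction-oriented multi-objective learning: Simple and provable stochastic algorithms. In *NeurIPS*, 2023. arXiv:2305.18409.

Yucheng Yang, Tianyi Zhou, Mykola Pechenizkiy, and Meng Fang. Preference controllable reinforcement learning with advanced multi-objective optimization. In *ICML*, PMLR 267:71612–71647, 2025.

Qi Zhang, Peiyao Xiao, Shaofeng Zou, and Kaiyi Ji. MGDA converges under generalized smoothness, provably. In *ICLR*, 2025. arXiv:2405.19440.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A RELATED WORKS

### A.1 Double-sampling methods

The closest arguments are those for MoDo (Chen et al., 2023) and SDMGrad (Xiao et al., 2023, Theorem 3). Double sampling comes from these works. So do both ingredients of (2): a fixed scalarization, and the squared distance to a fixed weight. The latter is the usual potential of online gradient descent (Zinkevich, 2003). Our inequality (5) below combines their descent and projection inequalities, so the cancellation we use is implicit in their proofs.

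What we add is the description of the joint step as $J^\top J\nabla V$, and the shorter proof that results. The separate estimate of the mismatch term is replaced by the identity (3). Exact min-norm weights play no part in the recursion, and the term of order $1/(\beta T)$ in PCRL disappears. The estimates in Lemma I.1 of PCRL reduce to one bound on $\mathbb E\|G(\pi;\xi)\|^2$. Its estimate involving $\|w_{t+1}-w_t\|$ is not needed: unlike MoDo and SDMGrad, PreCo moves the policy with the old weights. The final comparison of $\rho(\pi_t)$ with $\|d_t\|$ is the same as in PCRL.

The PCRL framework also appears in Yang et al. (2025). Our equation numbers and corrections refer only to the anonymous manuscript, whose statements we have not compared with those of that paper.

### A.2 Other multi-gradient analyses

Zhang et al. (2025) treat simultaneous updates under generalized smoothness, which requires additional control of the trajectory. Their fast variant updates the weights from function values, an approximation related to the one we use for Proposition 5.3. Chayti et al. (2026) analyze normalized steps with entropic weights, using a descent lemma, a mirror-descent lemma and, under noise, two further lemmas. Like us, they take the initial weight as the comparator. Chen (2026) gives a short proof for exact min-norm weights with growing batches. These results concern algorithms other than (1).

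## B THEORETICAL PROOFS

### B.1 Proof for Theorem 4.1

*Proof.* We first check the constants. We have $\nabla f=Gb$, where $b=w_0+\lambda\nabla\Psi\circ v$. The factor $G$ is bounded by $C_g$ and is $\sqrt m\,\ell$-Lipschitz. The factor $b$ is bounded by $c$ and is $\lambda L_\Psi C_g$-Lipschitz. So $\nabla f$ is $L$-Lipschitz. Also $\sup f-f(\pi_0)\le\Delta$, because $z\mapsto w_0^\top z+\lambda\Psi(z)$ is $c$-Lipschitz on $K$.

Let $\mathbb E_t$ denote expectation given the past. Bounding the noise by its Frobenius norm gives $\mathbb E_t\|G(\pi_t;\xi)\|^2\le S$. Each sampled direction in (1) is a sampled matrix times a vector of norm at most $c$. Unbiasedness and independence therefore give

$$\mathbb E_tX_t=d_t,\qquad \mathbb E_tY_t=G(\pi_t)^\top d_t,\qquad \mathbb E_t\|X_t\|^2\le c^2S,\qquad \mathbb E_t\|Y_t\|^2\le c^2S^2 .$$

Put $V_t=V(\pi_t,w_t)$. The projection is nonexpansive and fixes $w_0$, so $V_{t+1}\ge V(\pi_t+\alpha X_t,\,w_t-\beta Y_t)$. Expanding the right side, using the $L$-smoothness of $f$,

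$$V_{t+1}-V_t\ \ge\ \langle\nabla f(\pi_t),X_t\rangle+\langle w_t-w_0,Y_t\rangle-\frac{\alpha L}{2}\|X_t\|^2-\frac\beta2\|Y_t\|^2.\tag{5}$$

By (3), the sum of the two inner products has conditional mean

$$\langle\nabla f(\pi_t)+G(\pi_t)(w_t-w_0),\,d_t\rangle=\|d_t\|^2 .$$

Hence $\mathbb E\|d_t\|^2\le\mathbb E[V_{t+1}-V_t]+\frac{c^2}{2}(\alpha LS+\beta S^2)$. Averaging over $t<T$ and using $V_T-V_0\le\Delta/\alpha$ proves the second inequality of (4).

For the first, write $d_t=G(\pi_t)a$ with $a=w_t+\lambda\nabla\Psi(v(\pi_t))$. Then $a\ge0$ and $\mathbf 1^\top a\ge1$. So $a/(\mathbf 1^\top a)\in\mathcal W$, and

$$\|d_t\|\ge(\mathbf 1^\top a)\,\rho(\pi_t)\ge\rho(\pi_t).\tag{6}$$

Finally, $\Delta,L=\mathcal O(\sqrt m)$ and $S=\mathcal O(m)$, so the stated step sizes make each term of $\mathcal E_T$ of order at most $mT^{-1/2}$. ∎

### B.2 Proofs for Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* Take $B=1$, add a constant to $\Psi$ so that $\min_K\Psi=0$, and set $\lambda_T=\lambda_{T-1}$. Define $V_t$ and $d_t$ using $\lambda_t$. Raising $\lambda$ can only raise $V$, so (5) still holds, with $f$ formed from $\lambda_t$. Evaluate $c,L,\Delta$ at $\lambda_T$. Then $\alpha(V_T-V_0)\le2R+\lambda_T\max_K\Psi\le\Delta$, and the same summation gives

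$$\frac1T\sum_{t<T}\mathbb E\|d_t\|^2=\mathcal O(mT^{-1/2}\log^3T).$$

By (6), $\|d_t\|^2\ge(1+\lambda_t)^2\rho(\pi_t)^2$, and $(1+\lambda_t)^2=\Omega(\log^2T)$ for $t\ge\sqrt T$. The indices $t<\sqrt T$ contribute $\mathcal O(T^{-1/2})$ to the average of $\rho(\pi_t)^2$, since $\rho\le C_g$. ∎

*Proof of Corollary 4.2.* Since $\lambda g_s(\pi_t)=d_t-G(\pi_t)w_t$, we have $\lambda^2\|g_s(\pi_t)\|^2\le2\|d_t\|^2+2C_g^2$. Now apply (4). ∎

### B.3 Proofs for Propositions 5.1–5.3

*Proof of Proposition 5.1.* Take $n=1$, $m=2$, $\Psi=0$ and $\pi_0=0$. Let $v_1=v_2$ be smooth, compactly supported, and equal to $-\pi^2/2$ on $[-2,2]$. Both $h$ and $\nabla\Psi_{\max}$ vanish at such values. Each sample adds one uniform random sign to both gradients.

For $\alpha\le1$ the iterates obey $\pi_{t+1}=(1-\alpha)\pi_t+\alpha\zeta_t$ with $\zeta_t=\pm1$. They stay in $[-1,1]$, where $\rho(\pi)=|\pi|$. For $t\ge1/\alpha$,

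$$\mathbb E\pi_t^2=\frac{\alpha\,\big(1-(1-\alpha)^{2t}\big)}{2-\alpha}\ge\frac\alpha4 .$$

A weighted sum of independent signs satisfies $\mathbb E\pi_t^4\le3(\mathbb E\pi_t^2)^2$. Hölder's inequality $\mathbb E\pi_t^2\le(\mathbb E|\pi_t|)^{2/3}(\mathbb E\pi_t^4)^{1/3}$ then gives $\mathbb E|\pi_t|\ge\sqrt{\alpha/12}$. This holds for all but $\mathcal O(\sqrt T)$ indices. ∎

*Proof of Proposition 5.2.* Here $\Psi_{\max}(z)=-\frac12(z_1-z_2)^2$, with gradient $(z_2-z_1)(1,-1)^\top$. Take $n=1$ and $\pi_0=0$. Let $v$ be smooth, compactly supported, and equal to $(\pi,\ 2\pi+\frac3{2\lambda})$ near $0$. Then $G(0)=(1,2)$, so $\rho(0)=1$, while $d_0=\frac32+\lambda\cdot\frac{3}{2\lambda}(1-2)=0$. Neither the policy nor the weights ever move. ∎

*Proof of Proposition 5.3.* We construct a closed loop of values along which the weighted objectives always appear to improve, and then keep the iterates near it. For uniform $p$ we have $h(z)=(\max_iz_i)\mathbf 1-z$. This map is $3$-Lipschitz and is unchanged by adding multiples of $\mathbf 1$ to $z$. Let $P=I-\frac13\mathbf 1\mathbf 1^\top$.

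**The loop.** Let $u^0=(2,1,0)$. For $u=(u_1,u_2,0)$ put

$$\bar w(u)=p+\eta P(u-u^0),\qquad a(u)=\bar w(u)+\lambda u,\qquad A(u)=\mathbf 1^\top a(u)=1+\lambda(u_1+u_2).$$

Since $\partial_1a_2=\partial_2a_1$,

$$\partial_1(a_2/A)-\partial_2(a_1/A)=\lambda(a_1-a_2)/A^2 .$$

This is positive near $u^0$, because $a_1-a_2=\lambda$ at $u^0$. Let $u(\theta)$ be a $2\pi$-periodic clockwise parametrization of a small circle in the plane $u_3=0$, with $u(0)=u^0$. Choose the circle so small that the displayed quantity, $u_1$, $u_2$ and all entries of $\bar w$ are positive on its closed disc. Write $a(\theta)$, $A(\theta)$ and $\bar w(\theta)$ for the values along the circle.

Green's theorem gives $\int_0^{2\pi}a^\top u'/A\,d\theta<0$. So for some $\kappa>0$ the function $(a^\top u'+\kappa)/A$ has mean zero, and hence has a periodic antiderivative $s$. The closed curve $\gamma=s\mathbf 1-u$ satisfies

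$$h(\gamma(\theta))=u(\theta),\qquad a(\theta)^\top\gamma'(\theta)=\kappa>0.\tag{7}$$

**The objectives.** Let $N(\theta)$ be the orthogonal projection onto $a(\theta)^\perp$, and put $M=1+\eta+3\lambda$. Let $\chi$ be smooth and compactly supported on $\mathbb R^3$, with $\chi=1$ on the unit ball. For $\pi=(\theta,y)\in\mathbb R\times\mathbb R^3$ define

$$v(\theta,y)=\gamma(\theta)+\chi(y)\Big(N(\theta)y-\frac M2\|y\|^2\,\mathbf 1\Big),\qquad\pi_0=(0,0).$$

This map and each of its derivatives are bounded. At $y=0$ we have $Gz=(\gamma'^\top z,\ Nz)$, so $G$ is injective there by (7). By periodicity and continuity, there are $\rho_0>0$ and $\delta\in(0,1)$ such that $\rho\ge\rho_0$ whenever $\|y\|\le\delta$. Shrink $\delta$ so that every entry of $\bar w(\theta)$ is at least $(\eta+2)\delta$ for all $\theta$.

**The iterates.** Define

$$e_t=w_t-p+\eta P\big(v(\pi_t)-v(\pi_0)\big),\qquad q_t=w_t+\lambda h(v(\pi_t)).$$

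Then $e_0=0$ and $\mathbf 1^\top q_t\ge1$. The vectors $q_t$, $X_t=G(\pi_t)q_t$ and $Y_t=G(\pi_t)^\top X_t$ are bounded independently of $t$ and $T$. Take $T$ so large that $\alpha M\,\mathbf 1^\top q_t\le1$ and $\beta\|Y_t\|\le\delta$ always hold.

Suppose that $\|y_t\|\le\delta$ and $\|e_t\|\le\delta$. The definitions and (7) give

$$w_t=\bar w(\theta_t)-\eta PN(\theta_t)y_t+e_t,\qquad\|q_t-a(\theta_t)\|\le(M-1)\|y_t\|+\|e_t\|.\tag{8}$$

The policy update gives $y_{t+1}=(1-\alpha M\,\mathbf 1^\top q_t)\,y_t+\alpha N(\theta_t)q_t$. Since $N(\theta_t)a(\theta_t)=0$, it follows from (8) that

$$\|y_{t+1}\|\le(1-\alpha)\|y_t\|+\alpha\|e_t\|\le\delta .$$

Also by (8), every entry of $w_t$ is at least $\delta$. The point $w_t-\beta PY_t$ therefore lies in $\mathcal W$. It is the projection of $w_t-\beta Y_t$ onto the affine hull of $\mathcal W$, so it equals $w_{t+1}$. By Taylor's theorem,

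$$\|e_{t+1}-e_t\|=\eta\,\big\|P\big(v(\pi_{t+1})-v(\pi_t)-\alpha G(\pi_t)^\top X_t\big)\big\|\le C\alpha^2,$$

with $C>0$ independent of $t$ and $T$.

By induction, $\|y_t\|\le\delta$ and $\|e_t\|\le Ct\alpha^2\le\delta$ for all iterates with $t\le\delta T/(C\alpha_0^2)$. Hence, for all large $T$,

$$\frac1T\sum_{t<T}\rho(\pi_t)^2\ \ge\ \rho_0^2\,\min\Big\{1,\frac{\delta}{C\alpha_0^2}\Big\}>0 .$$

∎
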